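\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.54cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\HSIC}{\mathrm{HSIC}}
\newcommand{\Rel}{\mathrm{Rel}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{On the Identifiability of Relevant Features from Kernel Dependence:\\ A Lee--Yang Criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Maximizing the Hilbert--Schmidt Independence Criterion (HSIC) over feature subsets or feature weights can miss relevant features. We ask whether any other rule could find them from the same HSIC values. For radial kernels, and for a broad class of light-tailed features with bounded dependence, we give an exact answer. The relevance of a feature can be read from the HSIC values if and only if the feature is independent of the others and its characteristic function has only real zeros. When this holds, two HSIC values at random weights decide relevance. When it fails, there are two binary responses, one needing the feature and one not, whose HSIC values agree for every radial kernel and all weights.
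\end{abstract}

\section{Introduction}

Feature selection looks for the coordinates of $X\in\R^p$ that are needed to explain a response $Y$. One family of methods scores candidates by the Hilbert--Schmidt Independence Criterion (HSIC)~\cite{GBSS05,SSGBB12} and solves
\begin{equation}\label{eq:max}
\max_{S\subseteq\{1,\dots,p\}}\HSIC(X_S;Y)\qquad\text{or}\qquad\max_{\|\beta\|\le r}\HSIC(\beta\odot X;Y),
\end{equation}
where $\odot$ is the coordinatewise product. Liu and Ruan~\cite{LR24} showed that both procedures can discard a needed feature, even with unlimited data.

Their counterexample does not tell us whether to blame the criterion or the maximization. The discarded feature is still visible there: its strength can be solved for from their formula for $\HSIC(\beta\odot X;Y)$. So we drop the maximization and ask a more basic question.
\begin{quote}
\emph{For which distributions of $X$ do the values $\HSIC(\beta\odot X;Y)$, taken over all $\beta$, determine the relevant features?}
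\end{quote}

They do not always do so. Let $X_1$ be a uniform sign and let $X_2\sim\mathrm{Bernoulli}(1/3)$ be independent of it. Consider responses $Y,\tilde Y\in\{\pm1\}$ with
\[
\E[Y|X]=X_1/2,\qquad
\E[\tilde Y|X]=\begin{cases}X_1&\text{if }X_2=1,\\ X_1/4&\text{if }X_2=0.\end{cases}
\]
Only $\tilde Y$ needs $X_2$. However, after multiplication by the law of $X$, the two regression functions are mirror images under $x_2\mapsto1-x_2$. No radial kernel can tell them apart.

It is tempting to conclude that symmetry of the features is what matters. The true condition is finer: it is the \emph{Lee--Yang property} of statistical mechanics, that the characteristic function has only real zeros. For instance, take independent features with density proportional to $e^{-|x|^\alpha}$, where $\alpha>1$. Our results show that HSIC determines the relevant features exactly when $\alpha$ is an even integer.

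\subsection{Problem Setup: Definitions, Notation and Assumptions}

Throughout, $p\ge2$, the law of $X$ is fixed, and no $X_j$ is constant. A \emph{response} is a real random variable $Y$ with an arbitrary conditional law given $X$. Primes denote independent copies, and $X_{-j}$ is $X$ with coordinate $j$ removed. The following assumption is always in force.

\begin{assumption}\label{as:kernel}
The feature kernel is $\phi(\|x-x'\|_2^2)$, where $\phi(z)=\int_{[0,\infty)}e^{-tz}\mu(dt)$ and $\mu$ is a finite nonnegative measure with $\mu((0,\infty))>0$. The response kernel $k_Y$ is bounded, continuous and characteristic.
\end{assumption}

These are the feature kernels of~\cite{LR24}. The \emph{Gaussian kernel} is the case $\phi(z)=e^{-z}$. Write $k_Y(y,y')=\langle\psi(y),\psi(y')\rangle$, with $\psi$ taking values in a real separable Hilbert space. ``Characteristic'' means that $\E\psi(Y)$ determines the law of $Y$. Define the bounded function
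\[
f_Y(x)=\E[\psi(Y)|X=x]-\E\psi(Y).
\]

\begin{definition}[HSIC profile]
The \emph{profile} of $Y$ is the function on $[0,\infty)^p$ given by
\[
H_Y(\beta)=\HSIC(\beta\odot X;Y)=\E\big[\phi(\|\beta\odot(X-X')\|_2^2)\,\langle f_Y(X),f_Y(X')\rangle\big].
\]
\end{definition}

This is the usual HSIC, written after conditioning on $(X,X')$. Since $\HSIC(X_S;Y)=H_Y(\one_S)$, the profile contains every number used in~\eqref{eq:max}, at every bandwidth.

\begin{definition}[Identifiability]
Let $\Rel(Y)$ be the set of $j$ such that $Y$ and $X_j$ are not conditionally independent given $X_{-j}$. Feature $j$ is \emph{identifiable} if, whenever two responses have the same profile, $j$ is relevant to both or to neither.
\end{definition}

Thus $j$ is identifiable exactly when some rule, which may know the law of $X$, always decides its relevance from the profile. If the law of $X$ is equivalent to a product measure, then $\Rel(Y)$ is the smallest $S$ with $\mathcal L(Y|X)=\mathcal L(Y|X_S)$.

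\begin{definition}[Lee--Yang variable]
A real random variable $V$ is \emph{Lee--Yang} if $\E\exp(|V|^q)<\infty$ for some $q>1$, and the entire function $\varphi(z)=\E e^{izV}$ has no zeros off the real axis.
\end{definition}

Our main characterization holds for the following feature distributions.

\begin{assumption}\label{as:design}
The law of $X$ has a density with respect to the product of its marginals, and this density is bounded above and below by positive constants. Each $X_j$ is of one of two types.
\begin{itemize}
\item \emph{Discrete.} Its support $I_j$ is a finite arithmetic progression.
\item \emph{Continuous.} It satisfies $\E\exp(|X_j|^q)<\infty$ for some $q>1$. It has a density $\rho_j$ that is positive and continuous on an open interval $I_j$ and zero elsewhere. Near a finite end of $I_j$, $\rho_j$ is monotone. Toward an infinite end, $\rho_j(x)e^{\lambda|x|}$ is eventually nonincreasing in $|x|$ for each $\lambda>0$.
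\end{itemize}
\end{assumption}

The assumption covers every law of full support on $\{\pm1\}^p$, including the two-feature counterexample of~\cite{LR24}. It allows binomial, beta and Gaussian marginals, finite Gaussian mixtures, and the densities $e^{-|x|^\alpha}$ above.

\subsection{Main Results}

We begin with the easier case in which the rule sees only the $2^p$ subset scores. Put
\[
\kappa_j(t)=\E e^{-t^2(X_j-X_j')^2}.
\]
Call $X_j$ \emph{balanced} if $v\mapsto\E e^{-(v-X_j)^2}$ is constant on the support of $X_j$.

\begin{theorem}\label{thm:subsets}
Let the features be independent, and use the Gaussian kernel. The following are equivalent.
\begin{enumerate}
\item[(a)] The numbers $\HSIC(X_S;Y)$, $S\subseteq\{1,\dots,p\}$, determine $\Rel(Y)$.
\item[(b)] For every response, the maximizers of $N(S)=\HSIC(X_S;Y)/\prod_{j\in S}\kappa_j(1)$ are exactly the sets containing $\Rel(Y)$.
\item[(c)] Every feature is balanced.
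\end{enumerate}
\end{theorem}

So if any rule works on the subset scores, a normalized maximization does. This rarely happens. The function $v\mapsto\E e^{-(v-X_j)^2}$ is positive, analytic and vanishes at infinity, so a balanced feature has finite support. Fair coins are balanced, but no continuous feature is.

Continuous weights carry more information. Our main result says exactly when they carry enough.

\begin{theorem}\label{thm:main}
Under Assumption~\ref{as:design}, feature $j$ is identifiable if and only if
\[
X_j\text{ is independent of }X_{-j}\quad\text{and}\quad X_j\text{ is Lee--Yang}.
\]
If this condition fails, there are mean-zero responses $Y,\tilde Y\in\{\pm1\}$ with $j\in\Rel(\tilde Y)\setminus\Rel(Y)$, such that $H_Y\equiv H_{\tilde Y}$ for all kernels obeying Assumption~\ref{as:kernel} simultaneously.
\end{theorem}

The condition does not involve the kernels. The table evaluates it for some familiar marginals.

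\begin{center}
\begin{tabular}{ll}
\hline
Law of $X_j$ & Lee--Yang\\
\hline
Gaussian, or uniform on an interval & always\\
Binomial$(n,\theta)$ & iff $\theta=1/2$\\
$\theta N(a,1)+(1-\theta)N(b,1)$, with $a\ne b$ and $0<\theta<1$ & iff $\theta=1/2$\\
Symmetric on $\{-1,0,1\}$ & iff $\P(X_j=0)\le1/2$\\
Beta$(a,b)$ & iff $a=b$\\
Density proportional to $e^{-|x|^\alpha}$, with $\alpha>1$ & iff $\alpha\in\{2,4,6,\dots\}$\\
\hline
\end{tabular}
\end{center}

The first four rows are direct computations. For the fifth, Lee--Yang laws are symmetric about their mean by~\eqref{eq:GO} below, and the Bessel function $J_{a-1/2}$ has only real zeros. The last row is a theorem of P\'olya~\cite{Pol23}. The condition can be very hard to check: Riemann's $\xi(\frac12+iz)/\xi(\frac12)$ is a characteristic function, and its Lee--Yang property is the Riemann hypothesis (see~\cite{NW20}).

In the identifiable case there is a simple rule. Let $\beta^{(j)}$ be $\beta$ with coordinate $j$ set to zero. For the Gaussian kernel, define
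\[
D_j(\beta)=H_Y(\beta)-\kappa_j(\beta_j)\,H_Y(\beta^{(j)}).
\]

\begin{theorem}\label{thm:rule}
Suppose $X_j$ is Lee--Yang and independent of $X_{-j}$. If $j\notin\Rel(Y)$, then $D_j\equiv0$. If $j\in\Rel(Y)$, then $D_j(\beta)\neq0$ for Lebesgue-almost every $\beta\in(0,\infty)^p$.
\end{theorem}

For independent Lee--Yang features, one may therefore draw $\beta$ from a density and recover $\Rel(Y)$ almost surely from $p+1$ HSIC values. With $n$ observations, estimate $H_Y$ and $\kappa_j$ by their bounded U-statistics and keep $j$ when $|\hat D_j|>n^{-1/3}$. By Hoeffding's inequality and the Borel--Cantelli lemma, this selects $\Rel(Y)$ for all large $n$, almost surely.

The rule differs from maximization in two ways, and both matter for continuous features. It is randomized, and by Theorem~\ref{thm:subsets} applied to $\beta\odot X$, no fixed $\beta$ works for all responses. It is also two-sided: the proof of Theorem~\ref{thm:subsets} shows that a relevant feature can lower HSIC by \emph{more} than pure noise would.

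Without the Lee--Yang property, all features but one can be hidden together.

\begin{corollary}\label{cor:all}
Let the features be i.i.d., obey Assumption~\ref{as:design}, and not be Lee--Yang. There are responses $Y,\tilde Y\in\{\pm1\}$ with the same profile such that
\[
\Rel(Y)=\{1\},\qquad\Rel(\tilde Y)=\{1,\dots,p\},\qquad
\frac{\Var(\E[\tilde Y|X_1])}{\Var(\E[\tilde Y|X])}=\gamma^{\,p-1},
\]
where $\gamma<1$ depends only on the marginal law.
\end{corollary}

A rule that never misses a relevant feature must then keep all $p$ features for a response that needs only one.

Finally, the bound on dependence in Assumption~\ref{as:design} cannot be removed from Theorem~\ref{thm:main}. Correlated Gaussian features violate this bound, and they behave differently.

\begin{proposition}\label{prop:gauss}
If $X$ is Gaussian with any nonsingular covariance matrix, then every feature is identifiable.
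\end{proposition}

Section~\ref{sec:assumptions} gives examples explaining the other hypotheses.

\subsection{Connections to Prior Literature}

The closest work is that of Liu and Ruan~\cite{LR24}. For each kernel they construct a distribution on which the procedures~\eqref{eq:max} fail. Theorem~\ref{thm:main} concerns all procedures based on the profile, and it gives a necessary and sufficient condition on a given feature distribution. For equally likely binary labels, HSIC is proportional to the squared maximum mean discrepancy between the classes. Our negative results therefore apply to that criterion as well.

Other work avoids the failure by collecting different information. Conditional covariance minimization~\cite{FBJ09,CSWJ17} inverts kernel matrices. The method of~\cite{LR20}, which exploits the damping of kernel objectives by noise features, finds masked features by reweighting the sample. Da Veiga~\cite{DV21} uses product kernels centered at the marginal laws to obtain an ANOVA decomposition of HSIC. Larsen and Alexanderian~\cite{LA26} prove that kernels of this kind make HSIC monotone in the feature set, also for correlated inputs. None of these methods is restricted to the radial profile, so our negative results do not apply to them.

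The implication (c)$\Rightarrow$(b) of Theorem~\ref{thm:subsets} is essentially Da Veiga's decomposition, since a feature is balanced exactly when the normalized Gaussian kernel already has his form. Balanced laws also appear, as invariant distributions, in the theory of magnitude and maximum diversity~\cite{LM16}.

Our proofs treat identifiability as a phase retrieval problem. Reflecting non-real zeros is the classical source of ambiguity in one-dimensional phase retrieval~\cite{Aku56,Wal63}. Lemma~\ref{lem:flip} borrows this idea and checks that the result is a valid regression function. The positive direction rests on Lemma~\ref{lem:hardy}. For a Gaussian law that lemma is Hardy's uncertainty principle~\cite{Har33}, and we extend its Phragm\'en--Lindel\"of proof to all Lee--Yang laws. These laws originate in~\cite{LY52} and were studied as a class by Newman~\cite{New75}. We know of no earlier link between them and feature selection.

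\section{Proofs}

Section~\ref{sec:eval} describes the information contained in the profile. Section~\ref{sec:LY} proves the uncertainty principle behind the positive results, and Section~\ref{sec:hidden} gives the constructions behind the negative ones. Section~\ref{sec:final} combines them.

\subsection{Evaluation of the Profile}\label{sec:eval}

Define a finite signed measure on $[0,\infty)^p$ by
\[
\sigma_Y(A)=\E\Big[\langle f_Y(X),f_Y(X')\rangle\,\one\big\{\big((X_j-X_j')^2\big)_{j\le p}\in A\big\}\Big].
\]
Let $\hat f_Y(\omega)=\E[f_Y(X)e^{i\omega\cdot X}]$, and define the symmetrized power spectrum
\[
P_Y(\omega)=2^{-p}\sum_{\epsilon\in\{\pm1\}^p}\|\hat f_Y(\epsilon\odot\omega)\|^2 .
\]

\begin{lemma}[Content of the Profile]\label{lem:content}
For two responses, $\sigma_Y=\sigma_{\tilde Y}$ if and only if $P_Y\equiv P_{\tilde Y}$. These equalities imply $H_Y\equiv H_{\tilde Y}$ for every admissible $\phi$. Conversely, if $\E\|X\|^2<\infty$, they follow from $H_Y\equiv H_{\tilde Y}$ for any one admissible $\phi$.
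\end{lemma}

The next lemma reduces the study of an independent feature to one dimension. Both lemmas are proved in Appendix~\ref{app}.

\begin{lemma}[Slices]\label{lem:slice}
Suppose $V=X_j$ is independent of $X_{-j}$. Use the Gaussian kernel, and fix $\beta_{-j}$. There is a bounded measurable function $g$, with values in a real separable Hilbert space, such that for all $\beta_j\ge0$,
\begin{equation}\label{eq:slice}
D_j(\beta)=\E\Big[e^{-\beta_j^2(V-V')^2}\big(\langle g(V),g(V')\rangle-\|\E g(V)\|^2\big)\Big].
\end{equation}
If $j\notin\Rel(Y)$, then $g(V)$ is almost surely constant. The converse holds when all entries of $\beta_{-j}$ are positive.
\end{lemma}

Our counterexamples are built as follows. Given a real function $\eta$ with $|\eta|\le1$ and $\E\eta(X)=0$, let
\[
\P(Y=\pm1|X)=\tfrac12(1\pm\eta(X)).
\]
Then $\E[Y|X]=\eta(X)$ and $f_Y=\eta\cdot(\psi(1)-\psi(-1))/2$. Up to a positive factor that depends only on $k_Y$, we may thus compute $H_Y$, $\sigma_Y$ and $P_Y$ with the scalar $\eta$ in place of $f_Y$. Below, $\varepsilon>0$ denotes a constant small enough to keep each regression function within $[-1,1]$.

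\subsection{Properties of Lee--Yang Laws}\label{sec:LY}

We use a theorem of Gol'dberg and Ostrovskii~\cite{GO74}: an entire characteristic function of finite order with only real zeros has the form
\begin{equation}\label{eq:GO}
\varphi(z)=e^{imz-bz^2}\prod_k\Big(1-\frac{z^2}{a_k^2}\Big),\qquad m\in\R,\quad b\ge0,\quad a_k>0,\quad\sum_ka_k^{-2}<\infty.
\end{equation}
The product may be finite or empty. This applies to Lee--Yang variables, because $\E\exp(|V|^q)<\infty$ and Young's inequality bound the order by $q/(q-1)$.

We also use two standard facts~\cite[Chapter I]{Lev80}. First, if a quotient of entire functions of order at most $2$ is entire, then it has order at most $2$. Second, an entire function of order at most $2$ that is bounded by $M$ on the sides of a sector of opening less than $\pi/2$ is bounded by $M$ inside it (Phragm\'en--Lindel\"of).

\begin{lemma}[Uncertainty Principle]\label{lem:hardy}
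Let $V$ be Lee--Yang with characteristic function $\varphi$. Let $g:\R\to\mathbb C$ be bounded and measurable. If, for some $C<\infty$,
\[
\big|\E[g(V)e^{i\omega V}]\big|\le C|\varphi(\omega)|\quad\text{for all }\omega\in\R,
\]
then $g(V)$ is almost surely constant.
\end{lemma}

\begin{proof}
Translate $V$ so that $m=0$ in~\eqref{eq:GO}, and put $s=b+\sum_ka_k^{-2}$. The entire function $G(z)=\E[g(V)e^{izV}]$ satisfies
\begin{equation}\label{eq:ridge}
|G(x+iy)|\le\|g\|_\infty\,\varphi(iy)\le\|g\|_\infty\,e^{sy^2}.
\end{equation}
So $G$ has order at most $2$, and so does $\varphi$ (take $g=1$). Every zero of $\varphi$ is real, and the hypothesis forces $G$ to vanish there to at least the same order. Hence $F=G/\varphi$ is entire, has order at most $2$, and satisfies $|F|\le C$ on $\R$.

We next bound $F$ near the imaginary axis. Let $z=x+iy$ with $|x|\le|y|$. For $a>0$ we have $|1-z^2/a^2|\ge1+(y^2-x^2)/a^2\ge1$, and therefore
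\[
\frac{1+y^2/a^2}{|1-z^2/a^2|}\le1+\frac{x^2}{a^2}\le e^{x^2/a^2}.
\]
Also $e^{by^2}/|e^{-bz^2}|=e^{bx^2}$. Multiplying these relations gives $\varphi(iy)/|\varphi(z)|\le e^{sx^2}$. By~\eqref{eq:ridge},
\begin{equation}\label{eq:cone}
|F(x+iy)|\le\|g\|_\infty\,e^{sx^2}\qquad\text{when }|x|\le|y|.
\end{equation}

Let $M=\max(C,\|g\|_\infty)$ and $0<\delta<1$. The sector $\{x\ge\delta y\ge0\}$ has opening less than $\pi/2$. The function $F(z)e^{is\delta z^2/2}$ has modulus $|F(z)|e^{-s\delta xy}$. This is at most $M$ on the side $y=0$, and by~\eqref{eq:cone} also on the side $x=\delta y$. Hence $|F(z)|\le Me^{s\delta xy}$ throughout the sector. Letting $\delta\to0$ gives $|F|\le M$ in the first quadrant.

The same argument applies to $F(-z)$ and $\overline{F(\pm\bar z)}$, so $F$ is bounded on $\mathbb C$. By Liouville's theorem, $G=c\varphi$ for a constant $c$. Uniqueness of Fourier transforms gives $g(V)=c$ almost surely.
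\end{proof}

\subsection{Construction of Hidden Features}\label{sec:hidden}

A single non-real zero destroys the conclusion of Lemma~\ref{lem:hardy}.

\begin{lemma}[Reflecting a Zero]\label{lem:flip}
Let $V$ be of either type in Assumption~\ref{as:design}, and suppose that its characteristic function $\varphi$ has a non-real zero. There is a bounded real function $g$ such that $g(V)$ is not almost surely constant, $\E g(V)=1$, and
\[
\big|\E[g(V)e^{i\omega V}]\big|=|\varphi(\omega)|\quad\text{for all }\omega\in\R.
\]
\end{lemma}

\begin{proof}
\emph{Discrete type.} Let the support be $\{a+kh:0\le k\le n\}$, with masses $q_k>0$. Then $\varphi(z)=e^{iaz}Q(e^{ihz})$, where $Q(\zeta)=\sum_kq_k\zeta^k$. So $Q$ has a root $\zeta_0\neq0$ with $|\zeta_0|\ne1$. Let $R$ be the minimal polynomial of $\zeta_0$ over $\R$, and let $R^*(\zeta)=\zeta^{\deg R}R(1/\zeta)$.

The real polynomial $\tilde Q=QR^*/R=\sum_{k=0}^n\tilde q_k\zeta^k$ satisfies $\tilde Q(1)=1$, and $|\tilde Q|=|Q|$ on the unit circle. It differs from $Q$, because the roots of $R^*$ have modulus $1/|\zeta_0|$. Take $g(a+kh)=\tilde q_k/q_k$.

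\emph{Continuous type.} Let $\rho$ be the density and $I$ its interval. The function $L(w)=\E e^{wV}$ has a zero $w_0$ with $\operatorname{Re}w_0\neq0$. Since $L>0$ on $\R$, we also have $w_0\ne\bar w_0$. Define
\[
u(x)=\int_{-\infty}^xe^{w_0(y-x)}\rho(y)\,dy=-\int_x^\infty e^{w_0(y-x)}\rho(y)\,dy.
\]
The two expressions agree because $L(w_0)=0$. They show that $u$ vanishes outside $I$.

We claim that $u/\rho$ is bounded on $I$. By continuity it suffices to check the ends. We treat the right end using the second expression; the left end is treated likewise using the first. Put $\lambda=|\operatorname{Re}w_0|$.
\begin{itemize}
\item If the end is infinite, then $\rho(y)\le\rho(x)e^{-(\lambda+1)(y-x)}$ for all large $x$ and all $y\ge x$. So $|u(x)|\le\rho(x)$ for large $x$.
\item If the end is a finite point $x_+$, then $|u(x)|\le C\int_x^{x_+}\rho$ nearby. When $\rho$ is nonincreasing there, this is at most $C(x_+-x)\rho(x)$. When $\rho$ is nondecreasing there, $\rho$ is bounded away from zero and $u$ is bounded.
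\end{itemize}

This proves the claim, and in particular $u$ is integrable. It is locally absolutely continuous, with $u'+w_0u=\rho$. Taking Fourier transforms of this equation and of its conjugate gives, for $w\in i\R$,
\[
\int u(x)e^{wx}dx=\frac{L(w)}{w_0-w},\qquad\int\overline{u(x)}e^{wx}dx=\frac{L(w)}{\bar w_0-w}.
\]
Now consider the partial fraction expansion
\[
B(w)=\frac{(w+w_0)(w+\bar w_0)}{(w-w_0)(w-\bar w_0)}=1+\frac c{w_0-w}+\frac{\bar c}{\bar w_0-w}.
\]
We have $B(0)=1$ and $|B|=1$ on $i\R$. Moreover $c\ne0$, since $\operatorname{Re}w_0\ne0$. The bounded real function $g=1+2\operatorname{Re}(cu)/\rho$ on $I$ satisfies $\E[g(V)e^{wV}]=B(w)L(w)$ on $i\R$. It is not constant, because $B$ is not.
\end{proof}

Dependence among the features gives a second way to hide.

\begin{lemma}[Reflecting the Other Features]\label{lem:reflect}
Under Assumption~\ref{as:design}, suppose $X_j$ is not independent of $X_{-j}$. There are mean-zero responses $Y,\tilde Y\in\{\pm1\}$, not depending on the kernels, with $\sigma_Y=\sigma_{\tilde Y}$ and $j\in\Rel(\tilde Y)\setminus\Rel(Y)$.
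\end{lemma}

\begin{proof}
Write $U=X_{-j}$ and $V=X_j$, and let $\nu$ be the law of $V$. On $I=\prod_{i\ne j}I_i$, let $\Lambda$ be the product of counting measures in the discrete coordinates and Lebesgue measures in the continuous ones. The law of $(U,V)$ can be written as
\[
r(u)\,c(v|u)\,\Lambda(du)\,\nu(dv).
\]
By Assumption~\ref{as:design}, the density $r$ of $U$ is bounded away from zero on compact subsets of $I$. The conditional density $c$ is bounded above and below by positive constants.

By dependence, there is a bounded $h$ for which $m(u)=\int h(v)c(v|u)\nu(dv)$ is not almost everywhere constant. Choose $\theta$ strictly between the essential infimum and supremum of $m$. Choose compact sets $C_+\subseteq\{m>\theta\}$ and $C_-\subseteq\{m<\theta\}$ in $I$, both of positive measure. The convolution of their indicators has positive integral. So for some vector $w$, the set $A=C_+\cap(w-C_-)$ has positive measure.

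The reflection $Tu=w-u$ exchanges the disjoint sets $A$ and $TA\subseteq C_-$, and it preserves $\Lambda$ on their union. Let $a=\one_A-\one_{TA}$. For $u\in A\cup TA$ define
\[
\eta(u,v)=\varepsilon\,\frac{a(u)}{r(u)},\qquad
\tilde\eta(u,v)=\varepsilon\,\frac{a(Tu)}{r(u)}\,\frac{c(v|Tu)}{c(v|u)},
\]
and set both functions to zero elsewhere. They are bounded. Multiplied by the law of $X$, they give the signed measures
\[
\varepsilon\,a(u)\,c(v|u)\,\Lambda(du)\,\nu(dv)\qquad\text{and}\qquad\varepsilon\,a(Tu)\,c(v|Tu)\,\Lambda(du)\,\nu(dv).
\]
Both have total mass zero, so $\eta$ and $\tilde\eta$ define mean-zero binary responses $Y$ and $\tilde Y$. The second measure is the image of the first under $(u,v)\mapsto(Tu,v)$. This map preserves every $|x_i-x_i'|$, and hence $\sigma_Y=\sigma_{\tilde Y}$.

Clearly $j\notin\Rel(Y)$. Suppose that $j\notin\Rel(\tilde Y)$ too. Then for almost every $u\in A$, the probability densities $c(\cdot|Tu)$ and $c(\cdot|u)$ are proportional, hence equal. This contradicts $m(Tu)<\theta<m(u)$.
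\end{proof}

\subsection{Finalizing the Arguments}\label{sec:final}

We use the fact that the mean embedding of a Gaussian kernel is injective on finite signed measures~\cite{SFL11}. In particular, for a bounded scalar or Hilbert-valued function $g$,
\begin{equation}\label{eq:spd}
\E\big[e^{-(V-V')^2}\langle g(V),g(V')\rangle\big]\ge0,\quad\text{with equality only if }g(V)=0\text{ a.s.}
\end{equation}

\paragraph{Proof of Theorem~\ref{thm:subsets}}
For a given $j$, write $V=X_j$, $\kappa=\kappa_j(1)$ and $K=e^{-(V-V')^2}$. Let $h(v)=\E e^{-(v-V)^2}-\kappa$. This function is continuous and $\E h(V)=0$. So $X_j$ is balanced if and only if $h(V)=0$ almost surely.

\emph{(c)$\Rightarrow$(b).} Let $j\in S$. Apply Lemma~\ref{lem:slice} with $\beta=\one_S$, and put $g_0=g-\E g(V)$. Expanding~\eqref{eq:slice} gives
\begin{equation}\label{eq:expand}
D_j(\one_S)=\E[K\langle g_0(V),g_0(V')\rangle]+2\big\langle\E[h(V)g_0(V)],\,\E g(V)\big\rangle.
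\end{equation}
The last term vanishes by (c). The difference $N(S)-N(S\setminus\{j\})$ is a positive multiple of $D_j(\one_S)$. By~\eqref{eq:spd} and Lemma~\ref{lem:slice}, this difference is always nonnegative, is zero when $j\notin\Rel(Y)$, and is positive when $j\in\Rel(Y)$ and $S=\{1,\dots,p\}$. These three facts give (b).

\emph{(b)$\Rightarrow$(a).} The set $\Rel(Y)$ is the smallest maximizer of $N$.

\emph{(a)$\Rightarrow$(c).} Suppose $X_j$ is not balanced. For $g=1-th$ we have $\E g(V)=1$ and
\[
\E[Kg(V)g(V')]=\kappa-2t\,\E[h(V)^2]+t^2\,\E[Kh(V)h(V')].
\]
Both expectations on the right are positive, so the expression equals $\kappa$ at some $t=t_0>0$. Pick $i\neq j$ and a bounded function $a$ with $\E a(X_i)=0<\E[a(X_i)^2]$. With $t=t_0$, consider
\[
\eta=\varepsilon a(x_i),\qquad\tilde\eta=\varepsilon a(x_i)g(x_j).
\]
By independence, each subset score factorizes over the coordinates. For both responses, the factor from coordinate $j$ is $\kappa$ if $j\in S$ and $1$ otherwise. All scores therefore agree, yet $j$ is relevant only to $\tilde Y$. So (a) fails. \qed

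\medskip
Taking $0<t<t_0$ instead gives a relevant feature with $D_j(\one_{\{1,\dots,p\}})<0$, as asserted after Theorem~\ref{thm:rule}.

\paragraph{Proof of Theorem~\ref{thm:rule}}
The first claim is immediate from Lemma~\ref{lem:slice}. For the second, let $j\in\Rel(Y)$, fix $\beta_{-j}$ with positive entries, and take $g$ from that lemma. By~\eqref{eq:slice}, $D_j$ is the Laplace transform of a finite signed measure, evaluated at $\beta_j^2$. It is therefore analytic in $\beta_j>0$.

Suppose it vanishes for all $\beta_j>0$. Then the signed measure is zero, which means that
\begin{equation}\label{eq:allw}
\E\big[w(|V-V'|)\big(\langle g(V),g(V')\rangle-\|\E g(V)\|^2\big)\big]=0
\end{equation}
for every bounded Borel function $w$. Let $g_1,g_2,\dots$ be the coordinates of $g$ in an orthonormal basis, and let $\varphi$ be the characteristic function of $V$. The choice $w(r)=\cos(\omega r)$ gives
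\[
\sum_l\big|\E[g_l(V)e^{i\omega V}]\big|^2=\|\E g(V)\|^2\,|\varphi(\omega)|^2\qquad\text{for all }\omega\in\R.
\]
By Lemma~\ref{lem:hardy}, every $g_l(V)$ is constant. Lemma~\ref{lem:slice} then gives $j\notin\Rel(Y)$, a contradiction.

So for each positive $\beta_{-j}$, the zeros in $\beta_j>0$ are isolated. Fubini's theorem finishes the proof. \qed

\paragraph{Proof of Theorem~\ref{thm:main}}
There are three cases.
\begin{itemize}
\item ($X_j$ is independent of $X_{-j}$ and Lee--Yang.) Suppose two responses have the same profile. By Lemma~\ref{lem:content}, they have the same profile for the Gaussian kernel, and hence the same function $D_j$. By Theorem~\ref{thm:rule}, $j$ is relevant to both or to neither.
\item ($X_j$ is independent of $X_{-j}$ and not Lee--Yang.) Take $g$ from Lemma~\ref{lem:flip}. Pick $i\ne j$ and a bounded $a$ with $\E a(X_i)=0<\E[a(X_i)^2]$. Let $\eta=\varepsilon a(x_i)$ and $\tilde\eta=\varepsilon a(x_i)g(x_j)$. Feature $j$ is relevant only to $\tilde Y$. By independence,
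\[
\big|\E[\tilde\eta(X)e^{i\omega\cdot X}]\big|=\big|\E[\eta(X)e^{i\omega\cdot X}]\big|\qquad\text{for all }\omega\in\R^p.
\]
So $P_Y\equiv P_{\tilde Y}$, and the profiles agree for all kernels by Lemma~\ref{lem:content}.
\item ($X_j$ is not independent of $X_{-j}$.) Apply Lemmas~\ref{lem:reflect} and~\ref{lem:content}. \qed
\end{itemize}

\paragraph{Proof of Corollary~\ref{cor:all}}
With $a$ and $g$ as in the second case above, take $\eta=\varepsilon a(x_1)$ and $\tilde\eta=\varepsilon a(x_1)\prod_{j\ge2}g(x_j)$. The power spectra agree as before, and $\tilde\eta$ depends on every coordinate. Since $\E g(X_j)=1$, we have $\E[\tilde Y|X_1]=\varepsilon a(X_1)$. The variance ratio is thus $\gamma^{p-1}$, where $\gamma=1/\E[g(X_1)^2]<1$. \qed

\paragraph{Proof of Proposition~\ref{prop:gauss}}
We may center $X$. Write $U=X_{-j}$ and $X_j=\theta\cdot U+Z$, where $Z\sim N(0,s^2)$ is independent of $U$ and $s>0$. We claim that
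\[
j\notin\Rel(Y)\quad\Longleftrightarrow\quad\sup_\omega\,e^{s^2\omega_j^2}P_Y(\omega)<\infty.
\]
The profile determines $P_Y$ by Lemma~\ref{lem:content}, so the claim suffices.

For $\zeta\in\R^{p-1}$, let $g_\zeta(z)=\E[f_Y(U,\theta\cdot U+z)e^{i\zeta\cdot U}]$. These functions are uniformly bounded, and
\[
\hat f_Y(\omega)=\E[g_\zeta(Z)e^{i\omega_jZ}]\qquad\text{when }\zeta=\omega_{-j}+\omega_j\theta.
\]
If $j\notin\Rel(Y)$, then each $g_\zeta(Z)$ is constant. So $\|\hat f_Y(\omega)\|^2\le Ce^{-s^2\omega_j^2}$, and this bound survives averaging over signs.

Conversely, suppose the supremum is finite. Since $\|\hat f_Y\|^2\le2^pP_Y$, Lemma~\ref{lem:hardy} applies to each coordinate of each $g_\zeta$. So for almost every $z$, we have $g_\zeta(z)=\E g_\zeta(Z)$ for all rational $\zeta$, and then for all $\zeta$ by continuity. Fourier uniqueness in $\zeta$ gives $f_Y(X)=\E[f_Y(X)|U]$ almost surely. As $k_Y$ is characteristic, $j\notin\Rel(Y)$. \qed

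\subsection{The Role of the Assumptions}\label{sec:assumptions}

In these examples $p=2$ and the features are independent.

\emph{Gaps in the support.} Let $X_1$ be a uniform sign and $X_2$ be uniform on $\{0,1,3\}$. Being asymmetric, $X_2$ is not Lee--Yang, but it is identifiable. Indeed, put $c=\|\E g(V)\|^2$. The three nonzero distances are distinct, so~\eqref{eq:allw} gives $\langle g(a),g(b)\rangle=c$ for $a\ne b$, and $\sum_a\|g(a)\|^2=3c$. Hence $\sum_{a<b}\|g(a)-g(b)\|^2=0$. This replaces Lemma~\ref{lem:hardy} in the proof of Theorem~\ref{thm:rule}.

\emph{Heavier tails.} Suppose $X_2$ has a density $\rho$ with $\log\rho$ Lipschitz on $\R$, as for Laplace, logistic and Student laws. Then $g(x)=\rho(x-1)/\rho(x)$ has all the properties listed in Lemma~\ref{lem:flip}. Such a feature is never identifiable.

\emph{Unbounded response kernels.} Let $X$ be standard Gaussian and $k_Y(y,y')=yy'$. The responses $X_1$ and $X_1e^{X_2-1/2}$ have the same profile, because the extra factor only translates the Gaussian density. The positive results therefore do not extend to the linear kernel with unbounded responses.

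\appendix
\section{Proofs of Technical Lemmas}\label{app}

\subsection{Proof of Lemma~\ref{lem:content}}

From the definitions,
\[
H_Y(\beta)=\int\phi\Big(\sum_j\beta_j^2z_j\Big)\sigma_Y(dz),\qquad
P_Y(\omega)=\int\prod_j\cos(\omega_j\sqrt{z_j})\,\sigma_Y(dz).
\]
So $\sigma_Y$ determines both functions. Also, $P_Y$ is the Fourier transform of the sign-symmetric measure on $\R^p$ whose image under coordinatewise squaring is $\sigma_Y$. So $P_Y$ determines $\sigma_Y$.

Now assume $\E\|X\|^2<\infty$ and $H_Y\equiv H_{\tilde Y}$ for one $\phi$. Let $\sigma=\sigma_Y-\sigma_{\tilde Y}$. Fix $b\in(0,\infty)^p$, and let $\tau$ be the image of $\sigma$ under $z\mapsto b\cdot z$. Then
\begin{equation}\label{eq:mix}
\iint e^{-str}\,\mu(dt)\,\tau(dr)=0\qquad\text{for all }s\ge0.
\end{equation}
The measure $\tau$ has total mass zero, because $f_Y$ and $f_{\tilde Y}$ are centered. We may therefore delete any atom of $\mu$ at $0$. Letting $s\to\infty$ then shows that $\tau(\{0\})=0$.

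By~\eqref{eq:mix} and uniqueness of Laplace transforms, the image of $\mu\otimes\tau$ under $(t,r)\mapsto tr$ is zero. Put $M(w)=\int_{(0,\infty)}r^w\tau(dr)$. It follows that
\[
M(iy)\int_{(0,\infty)}t^{iy}\mu(dt)=0\qquad\text{for all }y\in\R.
\]
The second factor is nonzero near $y=0$, so $M$ vanishes on a segment of the imaginary axis. The moment assumption gives $\int r\,|\tau|(dr)<\infty$. Hence $M$ is continuous on the strip $0\le\operatorname{Re}w\le1$ and analytic inside it. By Schwarz reflection and the identity theorem, $M\equiv0$.

Fourier uniqueness in the variable $\log r$ now gives $\tau=0$. Thus $\int e^{-b\cdot z}\sigma(dz)=0$ for every $b\in(0,\infty)^p$, and so $\sigma=0$. \qed

\subsection{Proof of Lemma~\ref{lem:slice}}

Write $U=X_{-j}$. Let $\Psi$ be the canonical feature map of the kernel $\exp(-\|\beta_{-j}\odot(u-u')\|_2^2)$, so that $\|\Psi(u)\|=1$. Define
\[
g(v)=\E[\Psi(U)\otimes f_Y(U,v)].
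\]
This function is bounded. Since $U$ and $V$ are independent,
\[
H_Y(\beta)=\E\big[e^{-\beta_j^2(V-V')^2}\langle g(V),g(V')\rangle\big].
\]
Setting $\beta_j=0$ gives $H_Y(\beta^{(j)})=\|\E g(V)\|^2$, and~\eqref{eq:slice} follows.

Let $\bar f(u)=\E f_Y(u,V)$. Because $k_Y$ is characteristic, $j\notin\Rel(Y)$ if and only if $f_Y(U,V)=\bar f(U)$ almost surely. In that case $g(V)$ is constant.

Conversely, suppose $g(V)$ is constant. Then for almost every $v$ under the law of $V$,
\[
\E\big[\Psi(U)\otimes(f_Y(U,v)-\bar f(U))\big]=0.
\]
When $\beta_{-j}$ has positive entries, the embedding defined by $\Psi$ is injective on finite signed measures. Applying this to each coordinate of $f_Y(\cdot,v)-\bar f$ gives $f_Y(U,v)=\bar f(U)$ almost surely. By Fubini's theorem, $j\notin\Rel(Y)$. \qed

\begin{thebibliography}{SSGBB12}

\bibitem[Aku56]{Aku56} E. J. Akutowicz. On the determination of the phase of a Fourier integral, I. \emph{Trans. Amer. Math. Soc.} 83 (1956).

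\bibitem[CSWJ17]{CSWJ17} J. Chen, M. Stern, M. J. Wainwright and M. I. Jordan. Kernel feature selection via conditional covariance minimization. \emph{NeurIPS}, 2017.

\bibitem[DV21]{DV21} S. Da Veiga. Kernel-based ANOVA decomposition and Shapley effects: application to global sensitivity analysis. arXiv:2101.05487, 2021.

\bibitem[FBJ09]{FBJ09} K. Fukumizu, F. R. Bach and M. I. Jordan. Kernel dimension reduction in regression. \emph{Ann. Statist.} 37 (2009).

\bibitem[GBSS05]{GBSS05} A. Gretton, O. Bousquet, A. Smola and B. Sch\"olkopf. Measuring statistical dependence with Hilbert--Schmidt norms. \emph{Algorithmic Learning Theory}, 2005.

\bibitem[GO74]{GO74} A. A. Gol'dberg and I. V. Ostrovskii. On the growth of entire ridge functions with real zeros (in Russian). \emph{Mat. Fiz. i Funktsional. Anal.} 5, Kharkov, 1974.

\bibitem[Har33]{Har33} G. H. Hardy. A theorem concerning Fourier transforms. \emph{J. London Math. Soc.} 8 (1933).

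\bibitem[LA26]{LA26} T. Larsen and A. Alexanderian. A new kernel-based approach for the global sensitivity analysis of models with correlated inputs. arXiv:2603.00849, 2026.

\bibitem[Lev80]{Lev80} B. Ya. Levin. \emph{Distribution of Zeros of Entire Functions}. Revised edition, American Mathematical Society, 1980.

\bibitem[LM16]{LM16} T. Leinster and M. W. Meckes. Maximizing diversity in biology and beyond. \emph{Entropy} 18 (2016).

\bibitem[LR20]{LR20} K. Liu and F. Ruan. A self-penalizing objective function for scalable interaction detection. arXiv preprint, 2020.

\bibitem[LR24]{LR24} K. Liu and F. Ruan. On the limitation of kernel dependence maximization for feature selection. arXiv:2406.06903, 2024.

\bibitem[LY52]{LY52} T. D. Lee and C. N. Yang. Statistical theory of equations of state and phase transitions, II. \emph{Phys. Rev.} 87 (1952).

\bibitem[New75]{New75} C. M. Newman. Inequalities for Ising models and field theories which obey the Lee--Yang theorem. \emph{Comm. Math. Phys.} 41 (1975).

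\bibitem[NW20]{NW20} C. M. Newman and W. Wu. Constants of de Bruijn--Newman type in analytic number theory and statistical physics. \emph{Bull. Amer. Math. Soc.} 57 (2020).

\bibitem[P\'ol23]{Pol23} G. P\'olya. On the zeros of an integral function represented by Fourier's integral. \emph{Messenger of Math.} 52 (1923).

\bibitem[SFL11]{SFL11} B. K. Sriperumbudur, K. Fukumizu and G. R. G. Lanckriet. Universality, characteristic kernels and RKHS embedding of measures. \emph{J. Mach. Learn. Res.} 12 (2011).

\bibitem[SSGBB12]{SSGBB12} L. Song, A. Smola, A. Gretton, J. Bedo and K. Borgwardt. Feature selection via dependence maximization. \emph{J. Mach. Learn. Res.} 13 (2012).

\bibitem[Wal63]{Wal63} A. Walther. The question of phase retrieval in optics. \emph{Optica Acta} 10 (1963).

\end{thebibliography}

\end{document}
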